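# A short proof of the null limit of an additivity test in quantile regression, under an explicit bias condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Dette, Guhlich and Neumeyer (2015) test the additivity of a conditional quantile function with a quadratic form in estimated sign residuals. Their main theorem states that this statistic is asymptotically normal under the null hypothesis. We give a short proof. Besides their listed assumptions, it needs a centered rearrangement kernel and a bound on the smoothing bias, both of which the original proof also uses. An example shows that the theorem is false without the bias bound. The idea is to clip the underlying distribution function estimate, which makes the accuracy and the stability of the fitted quantiles deterministic. The only external results needed are Bernstein's inequality and Hall's central limit theorem.

**Keywords** Quantile regression · Additive estimation · Degenerate U-statistic · Stability · Boundary bias

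## 1 Introduction

Additive models allow a conditional quantile with several predictors to be estimated at a one-dimensional rate [see De Gooijer and Zerom (2003), Horowitz and Lee (2005) or Dette and Scheder (2011)]. To check such a model, Dette, Guhlich and Neumeyer (2015), henceforth DGN, inserted the signs of the residuals of an additive fit into a statistic of the type studied by Zheng (1996, 1998). Their Theorem 1 gives its normal limit under the null hypothesis. The difficulty is that the estimated signs are discontinuous functions of the whole sample. A monotone sandwich argument, proposed by Jeong et al. (2012) for a related test, does not overcome it [see DGN and Volgushev et al. (2013)].

The proof of DGN is the only one we know. It linearizes the quantile estimate and derives two uniform exponential bounds, one for the estimation error and one for the effect of deleting an observation. These rest on Euclidean classes of functions [Nolan and Pollard (1987)] and on a tail inequality for empirical processes [van der Vaart and Wellner (1996)]. The exceptional events then have to be controlled inside the moment calculations, for fits with up to three observations deleted.

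Three observations remove these steps. First, near the true distribution function, the map from a distribution function estimate to a quantile estimate is Lipschitz, so no linearization is needed. Second, marginal integration is a finite linear combination which reproduces additive functions exactly. Only $dn^2$ evaluation points matter, and the trivial bound on the influence of one response is enough. Third, once the distribution function estimate is clipped to a band around the truth, the required bounds hold for *all* values of the responses. What remains is an elementary inequality for independent uniform variables.

Several ingredients come from earlier work. From DGN we keep the decomposition of the statistic, the use of Hall (1984), and the idea of removing the influence of two observations in the cross term. The resulting covariance identity is the "double centering" of Chen et al. (2022), and our notion of stability is essentially that of Bousquet and Elisseeff (2002). Combes (2015) also modifies a function outside a good event so that it has bounded differences everywhere. Related deterministic inequalities for the rearrangement map appear in Volgushev et al. (2013).

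The published theorem needs a correction. Its proof uses a uniform bias bound which does not follow from the listed assumptions, and we state a weaker version of that bound as a hypothesis. Section 2 defines the statistic. Section 3 contains the theorem, sufficient conditions for the bias bound, and a counterexample in its absence. The theorem is proved in Appendix A, and the two complementary results in Appendix B. Local and fixed alternatives are not treated.

## 2 Preliminaries: the estimator and the test statistic

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with $X_j\in[0,1]^d$ and $d\ge2$. Write $F(\cdot|x)$ and $Q(\cdot|x)$ for the conditional distribution and quantile functions. Fix $\tau\in(0,1)$ and put $Q(x)=Q(\tau|x)$. The null hypothesis is

$$H_0:\quad Q(x)=c+\sum_{k=1}^d Q_k(x_k).\tag{1}$$

Let $x_{\underline l}$ be the vector $x$ without its $l$th coordinate. For $l=1,\dots,d$ set

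$$W_l(x,z)=\frac{1}{h_1h_2^{d-1}}K_1\Big(\frac{x_l-z_l}{h_1}\Big)K_2\Big(\frac{x_{\underline l}-z_{\underline l}}{h_2}\Big),\qquad 
\widehat F_l(y|x)=\frac{\sum_jW_l(x,X_j)I\{Y_j\le y\}}{\sum_jW_l(x,X_j)}.$$

The bandwidths $h_1,h_2$ may depend on $l$. We write $h$ for the largest of them and $v$ for the smallest value of $h_1h_2^{d-1}$.

Given a distribution function $G$, put $y_s=G^{-1}(s/N)$ for $s=1,\dots,N$, with $y_N=\infty$. For a function $\phi$ on $(-\infty,\infty]$ define

$$\Psi(\phi)=\frac1N\sum_{s=1}^N\int_{-\infty}^{\tau}\frac1bK\Big(\frac{\phi(y_s)-u}{b}\Big)du,\qquad \Lambda(\phi)=G^{-1}(\Psi(\phi)).$$

Then $\widehat Q_l(x)=\Lambda(\widehat F_l(\cdot|x))$ is the rearrangement estimate of Dette and Volgushev (2008). The additive estimate of Dette and Scheder (2011) is

$$\widehat Q_{\rm add}(x)=\sum_{l=1}^d\Big\{\widehat q_l(x_l)-\Big(1-\frac1d\Big)\frac1n\sum_{r=1}^n\widehat q_l(X_{rl})\Big\},\qquad \widehat q_l(x_l)=\frac1n\sum_{m=1}^n\widehat Q_l(x_l,X_{m\underline l}).\tag{2}$$

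A superscript $-i$ marks an estimate computed without observation $i$. With $\widehat R_i=I\{Y_i\le\widehat Q^{-i}_{\rm add}(X_i)\}-\tau$ and $L_g(x)=g^{-d}L(x/g)$, the statistic of DGN is

$$T_n=\frac1{n(n-1)}\sum_{i\ne j}L_g(X_i-X_j)\pi(X_i)\pi(X_j)\widehat R_i\widehat R_j .$$

It may be given any value when one of the estimates is undefined.

**Assumption 1** The kernels $K_1,K_2,K,L$ are bounded and vanish when a coordinate of their argument is outside $[-1,1]$. The kernel $L$ is a symmetric probability density, and $K$ is a probability density with mean zero.

To include boundary kernels, we allow $K_1$ and $K_2$ to vary with $x$ and $n$, subject to a common bound. The proof of the theorem uses the weights only through Assumption 4 below and

$$|W_l|\le C/v,\qquad \int|W_l(x,z)|\,dz\le C,\qquad W_l(x,z)=0\ \text{ if }\ \|x-z\|>h.\tag{3}$$

Here and below, $\|\cdot\|$ is the supremum norm, and $C$ is a constant that may change from line to line.

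## 3 Asymptotic theory

**Assumption 2**

1. $X_1$ has a positive continuous density $f$ on $[0,1]^d$. The weight $\pi\ge0$ is continuous and has nonempty compact support $S\subset(0,1)^d$.
2. $F(\cdot|x)$ is strictly increasing and has a derivative which is bounded uniformly in $x$ and $y$.
3. $G$ is strictly increasing and twice continuously differentiable, and $(G^{-1})'$ is bounded on compact subsets of $(0,1)$.
4. On a fixed neighborhood of $\tau$, the function $Q(\cdot|x)$ has two derivatives, bounded uniformly in $x$.

**Assumption 3** We have $h,b,g\to0$, $ng^d\to\infty$ and $n=O(N)$. There is a positive sequence $\rho=\rho_n$ with

$$\frac{\log n}{nv}=O(\rho^2),\qquad b^2=O(\rho),\qquad \rho=o(b),\qquad ng^{d/2}\rho^2\to0.\tag{4}$$

The last assumption concerns the population versions of the estimates,

$$\bar f_l(x)=E[W_l(x,X_1)],\qquad \bar F_l(y|x)=E[W_l(x,X_1)I\{Y_1\le y\}]/\bar f_l(x).$$

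**Assumption 4** There are a constant $c_0>0$ and a sequence $\eta=\eta_n\ge0$ with $ng^{d/2}\eta^4\to0$ such that, for large $n$, all $l$ and all $x\in[0,1]^d$,

$$\bar f_l(x)\ge c_0,\qquad \|\bar F_l(\cdot|x)-F(\cdot|x)\|\le C\big(\rho+\eta I\{x\in\partial\}\big).\tag{5}$$

Here $\partial$ is the set of points of the cube at distance less than $\eta$ from its boundary.

**Theorem 1** *Under Assumptions 1–4 and the null hypothesis (1),*

$$ng^{d/2}T_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2=2\tau^2(1-\tau)^2\int L^2(u)\,du\int\pi^4(x)f^2(x)\,dx.$$

*The same holds if the residuals are computed from $\widehat Q_{\rm add}$ instead of $\widehat Q^{-i}_{\rm add}$.*

**Remark 1** The published assumptions (Assumptions 1–5 of DGN) imply our Assumptions 1–3, provided $L$ is read as bounded and $K$ as centered. Their proof needs this reading too: centering of $K$ is what justifies the approximation preceding their equation (46). For (4), take $\rho=n^\alpha(nv)^{-1/2}$ with the $\alpha>0$ of their Assumption 5. That assumption then consists of the last two conditions in (4). Their conditions $b=o(h_1)$ and $nh_1^5=O(1)$ give $b^2=o((nh_1)^{-1/2})=o(\rho)$. We do not need their entropy condition on $K_2$, bounded variation of $K_1$, or Lipschitz continuity of $K$.

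Assumption 4 is not in their list. However, in bounding their expressions (49) and (50), they use that the numerator and denominator of $\widehat F_l$, divided by $n$, have uniform bias $O(C_n)$. Their rate $C_n$ is taken to satisfy (4). This gives Assumption 4 with $\rho=C_n$ and $\eta=0$. Theorem 1 therefore covers every case in which that step of the original proof is valid. It also permits a larger bias near the boundary.

The next result verifies Assumption 4 for smooth models. A kernel has order $q$ if it integrates to one and its moments of degrees $1,\dots,q-1$ vanish.

**Proposition 1** *Let Assumptions 1–3 hold. Let $K_1$ have order $2$, let $K_2$ have order $q\ge2$, and let $h_1^2+h_2^q=O(\rho)$. Suppose that $f$ and $F(y|\cdot)$ have continuous derivatives up to order $q$ on the cube, bounded uniformly in $y$. Then Assumption 4 holds in each of the following cases.*

*(a) The integrals $\int_{[0,1]^d}W_l(x,z)\,dz$ have a positive lower bound, and $ng^{d/2}h^4\to0$.*

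*(b) Boundary kernels of the stated orders are used, so that $W_l(x,\cdot)$ vanishes outside the cube.*

The kernel orders and the condition $h_1^2+h_2^q=O(\rho)$ follow from the published assumptions. For $q=2$, the rate condition in (a) is automatic. For higher order kernels it cannot be dropped, as the following example shows.

**Proposition 2** *Let $d=2$ and $\tau=1/2$. Let $X_j$ be uniform on the unit square and $Y_j=X_{j2}^2+\xi_j$, with independent standard normal errors. Take $G=\Phi$, $N=n$, Epanechnikov kernels for $K_1$ and $K$, their product for $L$, a continuously differentiable $\pi$ as in Assumption 2, and*

$$K_2(u)=\tfrac38(3-5u^2)I\{|u|\le1\},\qquad h_1=n^{-1/5},\quad h_2=n^{-1/9},\quad b=n^{-1/4},\quad g=n^{-1/3}.$$

*Then $H_0$ and all the published assumptions hold, but $ng^{d/2}T_n\to\infty$ in probability.*

## Appendix A: proof of Theorem 1

Throughout, $n$ is large. The assumptions give $\rho\to0$, $\eta\to0$ and $1/N\le C/(nv)\le C\rho^2$.

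The variables $U_i=F(Y_i|X_i)$ are independent, uniform on $(0,1)$ and independent of the predictors, and $Y_i=Q(U_i|X_i)$. Put $R_i=I\{U_i\le\tau\}-\tau$, $a_{ii}=0$ and

$$a_{ij}=\frac{g^{d/2}}{n-1}L_g(X_i-X_j)\pi(X_i)\pi(X_j),\qquad i\ne j.$$

Since $ng^{d/2}T_n=\sum a_{ij}\widehat R_i\widehat R_j$, it is enough to show

$$\sum a_{ij}R_iR_j\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\tag{6}$$

$$\sum a_{ij}(\widehat R_i\widehat R_j-R_iR_j)=o_p(1).\tag{7}$$

### Proof of (6)

Theorem 1 of Hall (1984) reads as follows. Let $Z_i$ be independent and identically distributed. Let $H_n$ be symmetric and square integrable with $E[H_n(Z_1,Z_2)|Z_1]=0$, and put $\Gamma_n(z,z')=E[H_n(Z_1,z)H_n(Z_1,z')]$. If

$$\big(E\Gamma_n^2+n^{-1}EH_n^4\big)/(EH_n^2)^2\to0,$$

with all functions evaluated at $(Z_1,Z_2)$, then $\sum_{i<j}H_n(Z_i,Z_j)$ is asymptotically normal with mean zero and variance $n^2EH_n^2/2$.

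Take $Z_i=(X_i,U_i)$ and $H_n=L_g(X_1-X_2)\pi(X_1)\pi(X_2)R_1R_2$. A change of variables gives $g^dEH_n^2\to\sigma^2/2>0$ and $EH_n^4=O(g^{-3d})$. Also $|\Gamma_n|\le Cg^{-d}I\{\|X_1-X_2\|\le2g\}$, so $E\Gamma_n^2=O(g^{-d})$. Hall's ratio is $O(g^d+1/(ng^d))$, and (6) follows. □

### Proof of (7)

We use three lemmas. The first bounds the effect of moving the thresholds in the signs. The second concerns the map $\Lambda$, and the third the estimate $\widehat F_l$.

**Lemma 1** *Let $U_i$ be finitely many independent uniform variables. Let $t_i$ be measurable functions of them such that, everywhere, $|t_i-\tau|\le\varepsilon$ and changing one argument changes $t_i$ by at most $\lambda$. Put $\delta_i=I\{U_i\le t_i\}-I\{U_i\le\tau\}$. For a fixed symmetric array $a_{ij}\ge0$ with zero diagonal, let*

$$A_1=\sum_{i,j} a_{ij},\qquad A_2=\sum_{i,j} a_{ij}^2,\qquad A_3=\sum_i\Big(\sum_ja_{ij}\Big)^2.$$

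*Then*

$$E\Big|\sum a_{ij}\delta_i\delta_j\Big|\le4\varepsilon^2A_1,\qquad E\Big|\sum a_{ij}\delta_iR_j\Big|\le16\lambda A_1+\big\{2\varepsilon A_2+32(\varepsilon^2+\lambda)A_3\big\}^{1/2}.$$

*Proof of Lemma 1* For an index set $J$, obtain $t_i^J$ from $t_i$ by setting the arguments in $J$ equal to $1/2$. Put $\delta_i^J=I\{U_i\le t_i^J\}-I\{U_i\le\tau\}$. For every $J$,

$$|\delta_i^J|\le I\{|U_i-\tau|\le\varepsilon\}.\tag{8}$$

These indicators are independent with means at most $2\varepsilon$, which proves the first bound.

If $M$ has at most four elements and contains $i$, $J$ and $J'$, then

$$|\delta_i^J-\delta_i^{J'}|\le I\{|U_i-t_i^M|\le4\lambda\}.\tag{9}$$

Given the variables outside $M$, the indicators in (9), for $i\in M$, are independent with means at most $8\lambda$. In particular, replacing $\delta_iR_j$ by $V_{ij}=\delta_i^{\{j\}}R_j$ changes the second sum by at most $8\lambda A_1$ in $L_1$.

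Now let $i\ne j$ and $k\ne l$. If $j\notin\{k,l\}$ and $l\notin\{i,j\}$, then

$$E[V_{ij}V_{kl}]=E\big[(\delta_i^{\{j\}}-\delta_i^{\{j,l\}})(\delta_k^{\{l\}}-\delta_k^{\{j,l\}})R_jR_l\big].\tag{10}$$

Indeed, in each of the three additional products, one of $U_j,U_l$ occurs only through its centered factor $R_j$ or $R_l$. Using $M=\{i,j,k,l\}$ in (9), we obtain the following bounds.

| Pairs $(i,j)$ and $(k,l)$ | Bound on $\lvert E[V_{ij}V_{kl}]\rvert$ | Reason | Bound on $\sum a_{ij}a_{kl}$ |
|---|---|---|---|
| disjoint | $64\lambda^2$ | (9), (10) | $A_1^2$ |
| $i=k$, $j\ne l$ | $8\lambda$ | (9), (10) | $A_3$ |
| overlapping, $i\ne k$ | $4\varepsilon^2$ | (8) | $3A_3$ |
| identical | $2\varepsilon$ | (8) | $A_2$ |

Hence $E(\sum a_{ij}V_{ij})^2\le64\lambda^2A_1^2+2\varepsilon A_2+32(\varepsilon^2+\lambda)A_3$, and the second bound follows. □

**Lemma 2** *There is $e_0>0$ such that, uniformly in $x$ and with $F=F(\cdot|x)$,*

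*(i) $|\Lambda(\phi)-Q(x)|\le C(\|\phi-F\|+\rho)$ if $\|\phi-F\|\le e_0$;*

*(ii) $|\Lambda(\phi_1)-\Lambda(\phi_2)|\le C\|\phi_1-\phi_2\|$ if $\|\phi_1-F\|\le b$ and $\|\phi_2-F\|\le b$.*

*Proof of Lemma 2* The function $Q$ is bounded. To see this, fix one $n$ for which the bias in (5) is below $\min(\tau,1-\tau)/2$. By (3), $\bar F_l(y|x)$ tends to $0$ as $y\to-\infty$ and to $1$ as $y\to\infty$, uniformly in $x$. So $F(-y|x)<\tau<F(y|x)$ for some $y$ and all $x$.

By Assumption 2, the function $\gamma(u)=G(Q(u|x))$ therefore has two uniformly bounded derivatives near $\tau$, and its values there lie in a fixed compact subset of $(0,1)$. If $\zeta$ has density $K$, then

$$\Psi(\phi)=\frac1N\sum_sP\big(\phi(y_s)\le\tau+b\zeta\big),\qquad \frac1N\#\{s:F(y_s)\le u\}=\frac{\lfloor N\gamma(u)\rfloor}{N}.$$

With $e=\|\phi-F\|$, the value $\Psi(\phi)$ thus lies between the two numbers

$$\Psi(F\pm e)=E\gamma(\tau\mp e+b\zeta)+O(1/N)=\gamma(\tau)+O(e+b^2+1/N),$$

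where we used $E\zeta=0$. As $G^{-1}$ is Lipschitz on compact subsets of $(0,1)$, this proves (i).

In (ii), the $s$th summands of $\Psi(\phi_1)$ and $\Psi(\phi_2)$ agree unless $|F(y_s)-\tau|\le2b$. The proportion of such $s$ is $O(b+1/N)=O(b)$, and each such pair differs by at most $\|K\|\,\|\phi_1-\phi_2\|/b$. Applying $G^{-1}$ gives (ii). □

Write $x^l_{rm}=(X_{rl},X_{m\underline l})$, $1\le r,m\le n$. These are the only points at which $T_n$ evaluates $\widehat F_l^{-i}$.

**Lemma 3** *With probability tending to one, for all $i,l$ and all $x=x^l_{rm}$,*

$$\frac1{n-1}\sum_{j\ne i}W_l(x,X_j)\ge\frac{c_0}2,\qquad \|\widehat F_l^{-i}(\cdot|x)-\bar F_l(\cdot|x)\|\le C\rho.\tag{11}$$

*Proof of Lemma 3* By (5), it suffices to show that the average of $W_l(x,X_j)I\{Y_j\le y\}$ over $j\ne i$ is within $C\rho$ of $\bar f_l(x)\bar F_l(y|x)$ for all $y\le\infty$. Condition on $X_r$ and $X_m$, and omit their terms. This changes the average by $O(1/(nv))=O(\rho^2)$ and leaves independent, identically distributed summands.

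Treating positive and negative parts separately, we may assume $W_l\ge0$. The average and its mean are then nondecreasing in $y$. Take as a grid the quantiles of $Y_1$ of levels $0,1/n,\dots,1$. The mean increases by at most $C/(nv)$ between neighboring grid points, so it is enough to control the deviation on the grid.

By (3), the summands and their variances are bounded by $C/v$. For fixed $D$ and large $n$, Bernstein's inequality bounds the probability of a deviation larger than $D\rho$ by

$$2\exp(-D^2nv\rho^2/C)\le2n^{-D^2/C}.$$

There are $O(n^4)$ choices of $i,l,r,m$ and the grid point. A union bound with large $D$ finishes the proof. □

*Marginal integration.* By (2),

$$\widehat Q^{-i}_{\rm add}(X_i)=\sum_{l=1}^d\Big\{\frac1{n-1}\sum_{m\ne i}\widehat Q_l^{-i}(x^l_{im})-\frac{1-1/d}{(n-1)^2}\sum_{r,m\ne i}\widehat Q_l^{-i}(x^l_{rm})\Big\}.\tag{12}$$

The absolute values of the coefficients sum to $2d-1$. If every $\widehat Q_l^{-i}$ is replaced by $Q$, the right side equals $Q(X_i)$ exactly. Indeed, let $\bar Q_k$ be the average of $Q_k(X_{mk})$ over $m\ne i$. By (1), the $l$th term in braces becomes $Q_l(X_{il})-\bar Q_l+(c+\sum_k\bar Q_k)/d$.

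*Clipping.* Work on the event that the first inequality in (11) holds for all indices. This event depends only on the predictors. Put $e(x)=C_1(\rho+\eta I\{x\in\partial\})$, and let $\widetilde F_l^{-i}(y|x)$ be the point of the interval

$$[F(y|x)-e(x),\;F(y|x)+e(x)]$$

nearest to $\widehat F_l^{-i}(y|x)$. Let $\theta_i$ be the right side of (12) with $\Lambda(\widetilde F_l^{-i}(\cdot|x))$ in place of $\widehat Q_l^{-i}(x)$. Put $t_i=F(\theta_i|X_i)$ and define $\delta_i$ as in Lemma 1.

For large $C_1$, Lemma 3 and (5) show that, with probability tending to one, clipping changes nothing. In that case $\widehat R_i=R_i+\delta_i$, and the sum in (7) equals

$$\sum a_{ij}\delta_i\delta_j+2\sum a_{ij}\delta_iR_j.\tag{13}$$

Only indices with predictors in $S$ contribute to (13). For these indices, the next two bounds hold whatever the responses are.

*Accuracy.* Let $\widehat p$ be the proportion of predictors in $\partial$, so that $E\widehat p\le C\eta$. A point $x^l_{rm}$ can lie in $\partial$ only if $X_r$ or $X_m$ does, and $S$ is disjoint from $\partial$. Lemma 2(i), the two properties of (12) and Assumption 2.2 give

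$$|t_i-\tau|\le\varepsilon:=C(\rho+\eta\widehat p)=O_p(\rho+\eta^2).$$

*Stability.* Change one response $Y_j$ with $X_j\in S$. By (3) and the bound on the denominator, $\widehat F_l^{-i}(\cdot|x)$ changes by at most $C/(nv)\le C\rho^2$. Clipping cannot increase this change. There is no change unless $\|x-X_j\|\le h$, and then $x\notin\partial$, so $e(x)=C_1\rho\le b$. By Lemma 2(ii) and (12), $t_i$ changes by at most $\lambda:=C\rho^2$.

*Conclusion.* Apply Lemma 1 conditionally on all predictors and on the $U_j$ with $X_j\notin S$. Since $E[a_{ij}|X_i]\le Cg^{d/2}/n$ and $Ea_{ij}^2\le C/n^2$, we have

$$A_1=O_p(ng^{d/2}),\qquad A_2=O_p(1),\qquad A_3=O_p(ng^d).\tag{14}$$

Assumptions 3 and 4 give $\varepsilon=o_p(1)$ and $ng^{d/2}(\varepsilon^2+\lambda)=o_p(1)$. Both bounds of Lemma 1 are therefore $o_p(1)$. By the conditional Markov inequality, (13) is $o_p(1)$, which proves (7).

Lemma 1 allows $t_i$ to depend on $U_i$. The same proof, with averages over all $n$ observations, therefore gives the assertion for $\widehat Q_{\rm add}$. □

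## Appendix B: proofs of Propositions 1 and 2

### Proof of Proposition 1

We have $\bar f_l(x)=f(x)\int_{[0,1]^d}W_l(x,z)\,dz+O(h)$, which is bounded away from zero in both cases. Moreover,

$$\bar f_l(x)\{\bar F_l(y|x)-F(y|x)\}=\int_{[0,1]^d}W_l(x,z)\{F(y|z)-F(y|x)\}f(z)\,dz.$$

This integral is always $O(h)$. If $W_l(x,\cdot)$ vanishes outside the cube, Taylor expansion in $z_{\underline l}$ and then in $z_l$ shows that it is $O(h_2^q+h_1^2)=O(\rho)$. Take $\eta=h$ in case (a) and $\eta=0$ in case (b). □

### Proof of Proposition 2

The model is additive and smooth, and $K_2$ has order $q=4$ and bounded variation. The published bandwidth conditions follow by comparing exponents, with $v=n^{-14/45}$ and $\alpha=1/100$. Thus Assumptions 1–3 hold with $\rho=n^{1/100-31/90}=o(h_2^2)$.

For $0\le t\le1$ put

$$w(t)=\int_{-1}^tK_2(u)\,du=\frac12+\frac{9t-5t^3}8,\qquad \nu(t)=\int_{-1}^tuK_2(u)\,du=\frac3{32}(1-t^2)(5t^2-1).$$

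Let $\mu=\nu/w$ on $[0,1]$ and $\mu=0$ on $(1,\infty)$. With $t_0=5^{-1/2}$, both $\nu$ and $w-w(t_0)$ are negative on $(0,t_0)$ and positive on $(t_0,1)$. Hence

$$\kappa:=\int_0^1\mu(t)\,dt<\frac1{w(t_0)}\int_0^1\nu(t)\,dt=0.$$

Since $w\ge1/2$, the proof of Proposition 1 gives (5) with $\eta=h_2$. Only the condition $ng^{d/2}\eta^4\to0$ fails. Up to and including (14), Appendix A used that condition only through $\eta\to0$, so those steps remain valid.

The kernel factor belonging to the first coordinate cancels in $\bar F_l$. Taylor expansion gives, uniformly in $x$ and $y$,

$$\bar F_1(y|x)=\Phi\Big(y-x_2^2-2h_2\,\mu\Big(\frac{1-x_2}{h_2}\Big)\Big)+O\big(h_2^4+h_2^2I\{x_2\notin[h_2,1-h_2]\}\big),$$

$$\bar F_2(y|x)=\Phi(y-x_2^2)+O\big(h_1^2+h_1I\{x_2\notin[h_1,1-h_1]\}\big).$$

Combine these expansions with Lemma 3 and Lemma 2(i), whose proof applies uniformly to bounded shifts of $\Phi$. The errors with $l=2$ contribute $O_p(\rho+h_1^2)=o_p(h_2^2)$ to (12). For $l=1$, the sample average of $2h_2\mu((1-X_{m2})/h_2)$ has mean $2\kappa h_2^2$ and variance $O(h_2^3/n)$. Deleting one term changes it by $O(h_2/n)$. It enters (12) with coefficient $1-1/2$, and the remaining errors are $O_p(\rho+h_2^3)$. Therefore, uniformly over $X_i\in S$,

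$$\widehat Q^{-i}_{\rm add}(X_i)=Q(X_i)+(\kappa+o_p(1))h_2^2 .$$

Let $p=c_1h_2^2$ with a small $c_1>0$, and put $B_i=I\{\tau-p<U_i\le\tau\}$. With probability tending to one, $\delta_i\le-B_i$ for all $X_i\in S$, and so $\sum a_{ij}\delta_i\delta_j\ge\sum a_{ij}B_iB_j$. The last sum has mean of exact order $ngp^2\asymp n^{2/9}$ and variance $O(p^2+ng^2p^3)=o(1)$. Thus the first term of (13) tends to infinity in probability.

The second term of (13) is $o_p(1)$ by Lemma 1 and (14), because $\varepsilon=O_p(h_2^2)$, $ng\rho^2\to0$ and $ng^2h_2^4=n^{-1/9}$. Together with (6), this proves the assertion. □

## References

Bousquet, O., Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, *2*, 499–526.

Chen, Q., Syrgkanis, V., Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

Combes, R. (2015). An extension of McDiarmid's inequality. arXiv:1511.05240.

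De Gooijer, J. G., Zerom, D. (2003). On additive conditional quantiles with high-dimensional covariates. *Journal of the American Statistical Association*, *98*, 135–146.

Dette, H., Guhlich, M., Neumeyer, N. (2015). Testing for additivity in nonparametric quantile regression. *Annals of the Institute of Statistical Mathematics*, *67*, 437–477.

Dette, H., Scheder, R. (2011). Estimation of additive quantile regression. *Annals of the Institute of Statistical Mathematics*, *63*, 245–265.

Dette, H., Volgushev, S. (2008). Non-crossing nonparametric estimates of quantile curves. *Journal of the Royal Statistical Society, Series B*, *70*, 609–627.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, *14*, 1–16.

Horowitz, J., Lee, S. (2005). Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association*, *100*, 1238–1249.

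Jeong, K., Härdle, W., Song, S. (2012). A consistent nonparametric test for causality in quantile. *Econometric Theory*, *28*, 861–887.

Nolan, D., Pollard, D. (1987). U-processes: rates of convergence. *Annals of Statistics*, *15*, 780–799.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Volgushev, S., Birke, M., Dette, H., Neumeyer, N. (2013). Significance testing in quantile regression. *Electronic Journal of Statistics*, *7*, 105–145. arXiv:1206.3125.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, *75*, 263–289.

Zheng, J. X. (1998). A consistent nonparametric test of parametric regression models under conditional quantile restrictions. *Econometric Theory*, *14*, 123–138.
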